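\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Quantile improvement without convergence: a sharp threshold for the heavy-tail ML algorithm on the sphere function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-decrease conditions guarantee that a sampling-based optimizer lowers a quantile of the objective at each iteration, but they do not say how low this quantile eventually gets. We study this question for the Student algorithm of Guilmeau, Chouzenoux and Elvira, with infinitely many samples, $\nu$ degrees of freedom and elite fraction $q$, on strictly convex quadratics in large dimension $d$. Fix any $\nu$ and $q$, and any initial scale matrix that is well conditioned relative to the objective and not excessively large. We prove that the Kullback-Leibler divergence decreases by at least a constant at every iteration, while the whole run removes only a fraction $O(\ln d/d)$ of the initial optimality gap. We then let $q\to0$ with $\ln(1/q)=o(d)$. On the sphere function, from an isotropic start of moderate scale, the ratio of the final to the initial distance to the minimizer is asymptotically $\max\{0,1-2\ln^2(1/q)/(\nu d)\}$, although every iteration achieves asymptotically the largest possible divergence decrease. In this setting, convergence sets in at $q=\exp(-(1+o(1))\sqrt{\nu d/2})$.
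\end{abstract}

\medskip
\noindent{\bf MSC2020 Subject Classification.} 90C56, 90C59, 62B11, 60E15.

\section{Introduction}

Many black-box optimizers draw points from a proposal distribution, keep the best fraction $q$ of them, and fit the next proposal to this elite. The cross-entropy (CE) method \cite{kroese} is the standard example, and information-geometric optimization (IGO) \cite{ollivier} places it in a wider family. With infinitely many samples, such methods can be shown to lower the $q$-quantile of the objective at each iteration \cite{akimoto}. Guilmeau, Chouzenoux and Elvira \cite{gce} traced this property to a simple cause: the new proposal is closer to the elite than the old one in Kullback-Leibler (KL) divergence. This let them go beyond exponential families, and in particular treat an algorithm with Student proposals, which they call the heavy-tail maximum likelihood (ML) algorithm.

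A decreasing quantile need not reach the minimum. With Gaussian proposals, maximum likelihood updates shrink the variance so fast that the search stops even on a linear function \cite{grahl,ollivier}. Heavy tails are a natural remedy, and the heavy-tail ML algorithm does pass this test. As we will see, with Cauchy proposals and $q=1/4$ it accelerates geometrically on linear functions in every dimension. One may therefore hope to upgrade its improvement guarantee to convergence, at least on convex quadratics and for a good choice of $q$ and of the number $\nu$ of degrees of freedom.

We show that no dimension-free choice allows such an upgrade, and we find how small $q$ must be on the sphere function. All results concern the infinite-sample algorithm with truncation weights and fixed $\nu$.
\begin{itemize}
\item For every fixed $\nu$ and $q$, the algorithm converges prematurely on strictly convex quadratics in large dimension $d$. This holds for all initial scale matrices that are well conditioned relative to the Hessian and not excessively large. The divergence decreases by at least a constant at each iteration, but only a fraction $O(\ln d/d)$ of the optimality gap is ever removed (Proposition~\ref{prop:fixed}).
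\item Let $q\to0$ with $\ln(1/q)=o(d)$ and $2\ln^2(1/q)/(\nu d)\to\kappa$. On the sphere function, from an isotropic start of moderate scale, the algorithm asymptotically covers the fraction $\min\{\kappa,1\}$ of the distance to the minimizer, and it converges linearly if $\kappa>1$. On both sides of the threshold, the divergence decrease is asymptotic to $\ln(1/q)$, the most that any update could achieve (Proposition~\ref{prop:threshold}).
\end{itemize}

The closest earlier results are the following. For Gaussian IGO, Ollivier et al.\ \cite{ollivier} computed the critical step size on linear functions. Kimura and Akimoto \cite{kimura} proved convergence on convex quadratics below this step size, assuming that the covariance is well conditioned often enough along the run. In our examples the conditioning degenerates, and linear functions do not detect the failure. For heavy tails, Liu, Cheng and Shi \cite{liu} reported good results in dimension at most ten with a sampled version of the update studied here. Sanyang, Durrant and Kab\'an \cite{sanyang} observed that Cauchy proposals do poorly in high dimension, and supported this by showing that long steps are less likely to make progress than short ones. We know of no earlier determination of the limit of the Student dynamics, or of its threshold.

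Section~\ref{sec:prelim} recalls the framework and the algorithm. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusion} lists questions that remain open.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Problem setting and divergence decrease}

Fix $\nu>0$. For $\theta=(\mu,\Sigma)$, with $\mu\in\mathbb{R}^d$ and $\Sigma$ positive definite, the Student proposal is
\[
p_\theta(x)\propto\Big(1+\tfrac1\nu(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big)^{-(\nu+d)/2}.
\]
Let $q\in(0,1)$ and $L=\ln(1/q)$. For the objectives $f$ considered below and $X\sim p_\theta$, the variable $f(X)$ has no atom and has a unique $q$-quantile $Q^q_\theta(f)$. With truncation weights, the target of \cite{gce} is
\[
\pi^f_\theta=q^{-1}\,\ind\{f\le Q^q_\theta(f)\}\,p_\theta ,
\]
so that $KL(\pi^f_\theta,p_\theta)=L$. The divergence decrease at iteration $k$ is
\[
\Delta_k=KL(\pi^f_{\theta_k},p_{\theta_k})-KL(\pi^f_{\theta_k},p_{\theta_{k+1}}).
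\]
Whatever the update, $\Delta_k\le L$. We use the following improvement result (numbering refers to the arXiv version of \cite{gce}).

\begin{lemma}[Corollary 1 in \cite{gce}]\label{lem:gce}
In the above setting, $\Delta_k>0$ implies $Q^q_{\theta_{k+1}}(f)<Q^q_{\theta_k}(f)$.
\end{lemma}

\subsection{The heavy-tail ML algorithm}

\begin{algorithm}[H]
\caption{Heavy-tail ML algorithm \cite[Algorithm 4]{gce}}\label{alg}
\begin{algorithmic}
\FOR{$k=0,1,\dots$}
\STATE With $\gamma_k(x)=(\nu+d)/\big(\nu+(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)\big)$ and $X\sim\pi^f_{\theta_k}$, set
\[
\mu_{k+1}=\frac{\E[\gamma_k(X)X]}{\E[\gamma_k(X)]},\qquad
\Sigma_{k+1}=\frac{\E[\gamma_k(X)XX^\top]}{\E[\gamma_k(X)]}-\mu_{k+1}\mu_{k+1}^\top .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Because the scale update is divided by $\E[\gamma_k(X)]$, this is the variant of the expectation-maximization (EM) step due to Kent, Tyler and Vardi \cite{ktv}. It commutes with invertible affine changes of variables. A run on $(x-x^*)^\top H(x-x^*)$, with $H$ positive definite, is thus equivalent to a run on the sphere function $\|x\|^2$ started from $H^{1/2}(\mu_0-x^*)$ and $H^{1/2}\Sigma_0H^{1/2}$.

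\section{A lower bound on the selection needed for convergence}\label{sec:main}

We rewrite one iteration in Section~\ref{sec:step}, treat fixed $q$ in Section~\ref{sec:fixed}, and locate the threshold in Section~\ref{sec:threshold}. A prime on a parameter denotes its value after one iteration. Matrix norms are operator norms, and $n=d-1$.

\subsection{One iteration in latent variables}\label{sec:step}

\subsubsection{Update and divergence decrease}

Let $S>0$ with $S^2\sim\chi^2_\nu$, and let $N\sim\mathcal N(0,I_d)$ be independent of $S$. If $TT^\top=\nu\Sigma$, then $X=\mu+TN/S$ has density $p_\theta$. Let $K$ be the elite event $\{f(X)\le Q^q_\theta(f)\}$, write $\av{\cdot}=\E[\,\cdot\mid K]$, and set
\[
m=\av{S^2},\qquad \beta=\av{SN},\qquad M=\av{NN^\top}-\beta\beta^\top/m .
\]
The next lemma is a quantitative form of the parameter-expansion argument for EM \cite{lrw}.

\begin{lemma}\label{lem:update}
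One iteration of Algorithm~\ref{alg} satisfies
\begin{gather}
\mu'=\mu+T\beta/m,\qquad \nu\Sigma'=\tfrac{\nu}{m}\,TMT^\top,\label{eq:update}\\
m+\|\beta\|^2/m+\tr M=\av{S^2+\|N\|^2}=\nu+d,\label{eq:euler}\\
\Delta\ge\mathcal D(m,\beta):=\frac{\|\beta\|^2}{2m}+\frac12\Big(m-\nu-\nu\ln\frac m\nu\Big).\label{eq:delta}
\end{gather}
\end{lemma}

\begin{proof}
The variable $S^2+\|N\|^2\sim\chi^2_{\nu+d}$ is independent of the direction of $(S,N)$, hence of $X$. This gives \eqref{eq:euler}. It also gives $\E[S^2\mid X]=(\nu+d)/(1+\|N/S\|^2)=\nu\gamma(X)$. We may therefore replace $\gamma(X)$ by $S^2$ in the algorithm, which yields \eqref{eq:update}.

Let $P$ be the law of $(S,N)$, and let $P'$ be the law of $(\widetilde S,\widetilde S\beta/m+M^{1/2}N)$, where $\widetilde S=\sqrt{m/\nu}\,S$. By \eqref{eq:update}, the map $(s,z)\mapsto\mu+Tz/s$ sends $P'$ to $p_{\theta'}$. It sends $P(\cdot\mid K)$ to $\pi^f_\theta$, so the data processing inequality gives $\Delta\ge\av{\ln(dP'/dP)}$. Now
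\[
2\ln\frac{dP'}{dP}=-\nu\ln\frac m\nu-\ln\det M+\big(S^2+\|N\|^2\big)-\Big(\frac{\nu S^2}{m}+\|M^{-1/2}(N-S\beta/m)\|^2\Big),
\]
and both parentheses have conditional mean $\nu+d$. Finally, $-\ln\det M\ge d-\tr M=m-\nu+\|\beta\|^2/m$.
\end{proof}

\subsubsection{Reduced variables on the sphere function}

Let $f(x)=\|x\|^2$ and $\mu=-re$, with $r>0$ and $\|e\|=1$. Define
\[
\sigma^2=\nu\, e^\top\Sigma e,\qquad u=\nu\Sigma e/\sigma,\qquad \Omega=\nu\Sigma-uu^\top,\qquad \omega^2=\tfrac1n\tr\Omega .
\]
Then $\Omega e=0$, and $\Omega$ is positive definite on $e^\perp$, being a Schur complement. Let $\Lambda$ be the larger of $2$ and the condition number of $\Omega$ on $e^\perp$. Our two main variables are
\[
\xi=\frac{\|u\|^2}{\omega^2},\qquad a=\frac{n\omega^2}{2r\sigma}.
\]
The first compares the spread that produces descent with the transverse spread. The second compares the quadratic and linear variations of $f$ under the proposal. Since $\sigma=e^\top u\le\omega\sqrt\xi$, we have
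\begin{equation}\label{eq:size}
\omega\le 2ar\sqrt\xi/n,\qquad \|\nu\Sigma\|\le(\xi+\Lambda)\,\omega^2 .
\end{equation}
We choose $T=ue^\top+\Omega^{1/2}$, so that $Te=u$ and $T^\top e=\sigma e$, and we write $N=Ge+Y$ with $Y\perp e$. Expanding $\|X\|^2$ shows that, for some $t\in\mathbb R$,
\begin{equation}\label{eq:elite}
K=\{SG-tS^2\ge a\,\Xi\},\qquad \Xi=\frac{\|Gu+\Omega^{1/2}Y\|^2}{n\omega^2}.
\end{equation}

\subsection{Premature convergence for every fixed elite fraction}\label{sec:fixed}

\subsubsection{One-step estimates}

In high dimension $\Xi$ is close to $1$. For $a\ge0$ and $t\in\mathbb R$, we therefore consider $\bar K=\{SG-tS^2\ge a\}$ and
\[
\bar m=\E[S^2\mid\bar K],\qquad \bar\beta=\E[SG\mid\bar K],\qquad \bar\rho=\E[G^2\mid\bar K]-\bar\beta^2/\bar m .
\]
The collapse comes from the inequality $\bar\rho<1$, which holds however heavy the tails are.

\begin{lemma}\label{lem:limit}
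\begin{itemize}
\item[$(i)$] For all $\nu>0$, $a\ge0$ and $t\in\mathbb R$, we have $\bar\beta>0$ and $0<\bar\rho<1$.
\item[$(ii)$] There are $c_0\in(0,1/2)$ and $a_+\ge2a_->0$, depending only on $\nu$ and $q$, with the following property. Whenever $\mathbb P(\bar K)\in[q/2,(1+q)/2]$, the numbers $\bar m$, $\bar\rho$ and $\mathcal D(\bar m,\bar\beta)$ are at least $c_0$, and
\[
\sqrt{\frac{\nu}{\bar m\bar\rho}}\le\frac{a_+}{2a_-},\qquad
\sqrt{\frac{\nu}{\bar m\bar\rho}}\le1-2c_0\ \text{ if }a\ge a_-,\qquad
\sqrt{\bar\rho}\le1-2c_0\ \text{ if }a\le a_+ .
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Given $S$, the event $\bar K$ restricts $G$ to a right half-line, so $\bar\beta>0$. The strict Cauchy-Schwarz inequality gives $\bar\rho>0$.

Set $V=(1+t^2)S^2$, $W=\sqrt V(G-tS)$, $\tau=t/\sqrt{1+t^2}$ and $w_0=a\sqrt{1+t^2}$. Then $\bar K=\{W\ge w_0\}$, and the density of $(V,W)$ is proportional to $v^{(\nu-3)/2}e^{-v/2-w^2/(2v)-\tau w}$. Let $\E_*$ refer to this law conditioned on $\bar K$ and reweighted by $V$. Under $\E_*$, the density of $W$ on $[w_0,\infty)$ is
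\[
p(w)\propto\Psi(w)e^{-\tau w},\qquad \Psi(w)=\int_0^\infty v^{(\nu-1)/2}e^{-v/2-w^2/(2v)}\,dv .
\]
Let $\phi=-\Psi'/\Psi$, where primes are derivatives in this proof. Differentiating under the integral gives $\E_*[W/V\mid W]=\phi(W)$ and $\E_*[W^2/V^2-1/V\mid W]=\phi(W)^2-\phi'(W)$. Since $\bar\rho$ does not change when $G$ is replaced by $G-tS=W/\sqrt V$,
\begin{equation}\label{eq:rho}
\frac{\bar\rho-1}{\E[V\mid\bar K]}=\E_*\Big[\frac{W^2}{V^2}-\frac1V\Big]-\E_*\Big[\frac WV\Big]^2=\Var_*\phi(W)-\E_*\phi'(W).
\end{equation}

The function $\Psi$ is proportional to the density of a centered Gaussian variable whose variance is drawn from $\chi^2_{\nu+2}$. The characteristic function of this variable is $(1+s^2)^{-1-\nu/2}$, so it is the difference of two independent Gamma variables of shape $1+\nu/2$. These have log-concave densities, and convolution preserves log-concavity \cite{prekopa}. Hence $\phi$ is nondecreasing. It is also positive and analytic on $(0,\infty)$, with $\phi(0+)=0$ by dominated convergence, so it is strictly increasing there.

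Put $\bar\phi=\E_*\phi(W)$. The functions $\phi^2p$ and $\phi'p$ are integrable because $W^2/V^2$ and $1/V$ are integrable under $\E_*$. As $p'=-(\phi+\tau)p$, integrating $(\phi-\bar\phi)'p$ by parts gives
\[
\E_*\phi'(W)=\Var_*\phi(W)+p(w_0)\big(\bar\phi-\phi(w_0)\big)>\Var_*\phi(W).
\]
This is a strict instance of the Brascamp-Lieb variance inequality \cite{bl}, and \eqref{eq:rho} now gives $\bar\rho<1$.

$(ii)$ Consider the events $\{\alpha_1SG+\alpha_2S^2\ge\alpha_3\}$, where $\alpha$ is a unit vector with $\alpha_1,\alpha_3\ge0$. Their boundaries are null sets, so their probabilities and moments are continuous in $\alpha$. Those with probability in $[q/2,(1+q)/2]$ form a compact family, which excludes $\alpha_1=\alpha_3=0$. On this family $a=\alpha_3/\alpha_1\in[0,\infty]$ is continuous. When $a=\infty$, the event is $\{S\ge s\}$ with $s>0$, so $\bar\rho=1$ and $\bar m>\nu$.

Together with $(i)$, this shows that $\bar m$, $\bar\rho$ and $\mathcal D(\bar m,\bar\beta)$ are positive on the family. By compactness, $\bar m\bar\rho>\nu$ for all $a$ at least some $a_->0$. We then choose $a_+$ large enough, and finally $c_0$ small enough, using compactness again.
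\end{proof}

To compare $K$ with $\bar K$ uniformly in $a$, we use an elementary bound.

\begin{lemma}\label{lem:anti}
Let $R^2$ be a chi-squared variable with $\nu$ or $\nu+1$ degrees of freedom. For all $\alpha\in\mathbb R$ and $\varepsilon\ge0$,
\[
\E\big[(1+R^2)\,\ind\{|\alpha R^2-1|\le\varepsilon(1+R^2)\}\big]\le C_\nu\,\varepsilon .
\]
\end{lemma}

\begin{proof}
The region $\varepsilon(1+R^2)\ge1/2$ contributes at most $2\varepsilon\E(1+R^2)^2$. On the rest of the event, $s=1/\alpha$ is positive, $R^2\in[s/2,3s/2]$, and $|R^2-s|\le\varepsilon s(1+3s/2)$. The claim follows because $y(1+y)^2$ times the density of $R^2$ at $y$ is bounded.
\end{proof}

\begin{lemma}\label{lem:onestep}
Fix $\nu$, $q$ and $B\ge2$, and let $d$ be large enough. Suppose that $\mu\ne0$ and $\xi,\Lambda\le B$. Set $\eta=\min\{1,(1+a)\sqrt\xi\}$, and define $\bar K$ with the $a$ and $t$ of \eqref{eq:elite}. Then $(q,m,e^\top\beta)=(\mathbb P(\bar K),\bar m,\bar\beta)+O(n^{-1/2})$, and
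\begin{align*}
\|\mu'-\mu\|&=O(r\sqrt\xi/n), & a'/a&=\sqrt{\nu/(\bar m\bar\rho)}+O(n^{-1/2}),\\
\Lambda'&\le\Lambda+O(\eta/n), & \sqrt{\xi'}&\le\big(\sqrt{\bar\rho}+O(n^{-1/2})\big)\sqrt\xi+O(\eta/n).
\end{align*}
The implicit constants depend only on $\nu$, $q$ and $B$.
\end{lemma}

\begin{proof}
\emph{Comparison of events.} Let $F=(SG-tS^2)/a$, $\Xi_0=Y^\top\Omega Y/(n\omega^2)$ and $K_0=\{F\ge\Xi_0\}$. We have $\E\Xi_0=1$ and $\Var\Xi_0=O(1/n)$. Since $TT^\top\succeq\Omega$, both $\Xi$ and $\Xi_0$ stochastically dominate $\chi^2_n/(nB)$, so $\E\Xi^{-2}$ and $\E\Xi_0^{-2}$ are $O(1)$. With $R^2=S^2+G^2$ and a suitable unit vector $v_0$,
\[
|\Xi-\Xi_0|\le O(\sqrt\xi/n)\,(1+R^2)(1+|v_0^\top Y|).
\]
Let $\varphi$ be one of $1$, $S^2$, $S\,v^\top N$ and $(v^\top N)^2$, with $\|v\|=1$. Then $|\varphi|\le2(1+R^2)(1+(v^\top Y)^2)$.

On $K\triangle K_0$ we have $|F/\Xi_0-1|\le|\Xi-\Xi_0|/\Xi_0$, and on $K_0\triangle\bar K$ we have $|F-1|\le|\Xi_0-1|$. Condition on $Y$ and on the direction of $(S,G)$. Then $F$ is a constant multiple of $R^2\sim\chi^2_{\nu+1}$, so Lemma~\ref{lem:anti} and the Cauchy-Schwarz inequality give, uniformly in $v$,
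\begin{equation}\label{eq:compare}
\E[|\varphi|\ind_{K\triangle K_0}]=O(\sqrt\xi/n),\qquad \E[|\varphi|\ind_{K_0\triangle\bar K}]=O(n^{-1/2}).
\end{equation}

Let $\rho=e^\top Me$ and $D=\E[YY^\top\mid K_0]$. By \eqref{eq:compare}, $\mathbb P(\bar K)=q+O(n^{-1/2})$, so Lemma~\ref{lem:limit}$(ii)$ applies. Moreover $(m,e^\top\beta,\rho)=(\bar m,\bar\beta,\bar\rho)+O(n^{-1/2})$, so $m$ and $\rho$ are bounded away from $0$ and $\infty$. The event $K_0$ is even in $Y$, and $\bar K$ is independent of $Y$. Hence \eqref{eq:compare} also gives
\begin{equation}\label{eq:blocks}
\av{SY}=O(\sqrt\xi/n),\qquad M=\rho\,ee^\top+D+O(\sqrt\xi/n),\qquad D=I-ee^\top+O(n^{-1/2}).
\end{equation}

\emph{Location.} The event $K_1=\{-tS^2\ge a\Xi\}$ is even in $N$, so $\E[SN\ind_{K_1}]=0$. On $K\triangle K_1$ we have $|-tS^2/(a\Xi)-1|\le S|G|/(a\Xi)$. Conditioning on $N$ and applying Lemma~\ref{lem:anti} to $S^2$ yields $\|\beta\|=O(1/a)$.

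Now $T\beta=(e^\top\beta)u+\Omega^{1/2}\av{SY}$ and $\sqrt\xi=O(\eta)$. With \eqref{eq:blocks}, this gives $a\|T\beta\|=O(\omega\eta)$. Therefore
\[
\|\mu'-\mu\|=O\Big(\frac{r\eta\sigma}{n\omega}\Big)=O(r\sqrt\xi/n).
\]
In particular $\mu'\ne0$ and $\|e'-e\|=O(\eta\sigma/(n\omega))$. As $\|T\|=O(\omega)$, we get $T^\top e'=\sigma(e+O(\eta/n))$.

\emph{Scale.} Inserting this and \eqref{eq:blocks} into \eqref{eq:update} gives, successively,
\begin{gather*}
\sigma'^2=\tfrac\nu m\,\sigma^2\big(\rho+O(\eta/n)\big),\qquad
u'=\sqrt{\tfrac\nu m}\,\big(\sqrt\rho\,u+O(\omega\eta/n)\big),\\
\Omega'=\tfrac\nu m\big(\Omega^{1/2}D\,\Omega^{1/2}+O(\omega^2\eta/n)\big).
\end{gather*}
Thus $\omega'^2=\frac\nu m\omega^2(1+O(n^{-1/2}))$, and the estimates for $a'$ and $\xi'$ follow.

To bound $\Lambda'$, take an eigenbasis of $\Omega$ on $e^\perp$, with eigenvalues $\Omega_i$. By sign symmetry $D$ is diagonal in this basis, with entries $D_i$. Suppose that $\Omega_i\ge\Omega_j$. When $Y_i^2>Y_j^2$, exchanging $Y_i$ and $Y_j$ does not increase $\Xi_0$. Hence $\E[(Y_i^2-Y_j^2)\ind_{K_0}]\le0$, that is, $D_i\le D_j$. It follows that
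\[
\frac{\Omega_iD_i}{\Omega_jD_j}\le\Lambda,\qquad \frac{\Omega_jD_j}{\Omega_iD_i}\le\frac{D_j}{D_i}\le2\le\Lambda .
\]
Each $\Omega_iD_i$ is of order $\omega^2$, so Weyl's inequality gives $\Lambda'\le\Lambda+O(\eta/n)$.
\end{proof}

\subsubsection{Main result}

\begin{proposition}\label{prop:fixed}
Fix $\nu>0$, $q\in(0,1)$ and $\Lambda_*\ge2$. There are $c,C,d_0>0$ such that the following holds for $d\ge d_0$. Let $f(x)=(x-x^*)^\top H(x-x^*)$ with $H$ positive definite, and let $\mu_0\ne x^*$. Suppose that $H^{1/2}\Sigma_0H^{1/2}$ has condition number at most $\Lambda_*$ and norm at most $d^2f(\mu_0)$. Then the iterates of Algorithm~\ref{alg} satisfy:
\begin{itemize}
\item[$(i)$] $\Delta_k\ge c$ for every $k$;
\item[$(ii)$] $\Sigma_k\to0$, and $\mu_k$ has a limit $\mu_\infty$;
\item[$(iii)$] $Q^q_{\theta_k}(f)\ge f(\mu_\infty)\ge\big(1-C\frac{\ln d}{d}\big)f(\mu_0)$ for every $k$.
\end{itemize}
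\end{proposition}

\begin{proof}
By affine invariance we take $f(x)=\|x\|^2$. By interlacing, the nonzero eigenvalues of $\Omega$ lie between the extreme eigenvalues of $\nu\Sigma$. So do $\sigma^2$ and $\|u\|^2$. Hence $\xi_0,\Lambda_0\le\Lambda_*$ and $a_0=O(d^2)$.

Set $B=2\Lambda_*$ and take $d$ large. We apply Lemmas~\ref{lem:limit} and~\ref{lem:onestep} up to the first index, if any, at which $\xi_k$ or $\Lambda_k$ exceeds $B$. If $a_k\ge a_-$, then $a_{k+1}\le(1-c_0)a_k$. If $a_k\le a_-$, then $a_{k+1}\le a_+$. Thus $a_k\le a_+$ from an index $k_0=O(\ln d)$ onwards.

For $k\le k_0$, the bounds $\bar\rho<1$ and $\eta\le1$ give
\[
\sqrt{\xi_k}\le\sqrt{\Lambda_*}+O(\ln d/\sqrt d),\qquad \Lambda_k\le\Lambda_*+O(\ln d/d).
\]
For $k\ge k_0$ we have $\eta_k\le(1+a_+)\sqrt{\xi_k}$ and $\sqrt{\bar\rho}\le1-2c_0$, so
\begin{equation}\label{eq:geom}
\sqrt{\xi_{k+1}}\le(1-c_0)\sqrt{\xi_k}.
\end{equation}
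These later values of $\eta_k$ have sum $O(1)$, and so $\Lambda_k\le\Lambda_{k_0}+O(1/d)$. Neither $\xi_k$ nor $\Lambda_k$ can therefore exceed $B$, and the estimates hold for the whole run.

Point $(i)$ follows from \eqref{eq:delta}, since $\mathcal D(m,\beta)\ge\mathcal D(\bar m,\bar\beta)-O(n^{-1/2})\ge c_0/2$. Next,
\[
\sum_{k\ge0}\frac{\|\mu_{k+1}-\mu_k\|}{\|\mu_k\|}=O\Big(\frac1n\sum_{k\ge0}\sqrt{\xi_k}\Big)=O\Big(\frac{\ln d}{d}\Big).
\]
Hence $\mu_k$ converges, and $\|\mu_\infty\|\ge(1-O(\ln d/d))\|\mu_0\|$. Equations \eqref{eq:size} and \eqref{eq:geom} give $\Sigma_k\to0$. Consequently $Q^q_{\theta_k}(f)\to f(\mu_\infty)$, and this sequence decreases by $(i)$ and Lemma~\ref{lem:gce}.
\end{proof}

\subsubsection{Discussion}

The assumptions hold on a nonempty open set of objectives and initializations, so the failure does not depend on any symmetry. The proposal flattens along the gradient, which makes $\xi$ decay. Curvature keeps $a$ bounded, because for large $a$ the selection favors samples with a small latent scale $1/S$. By \eqref{eq:size}, the whole scale matrix must then collapse.

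Linear functions do not reveal this. For $f(x)=-e^\top x$, the elite event is $\bar K$ with $a=0$. By \eqref{eq:update}, $e^\top\mu$ increases by $\sigma\bar\beta/\bar m$ and $\sigma^2$ is multiplied by $\nu\bar\rho/\bar m$, in every dimension. For $\nu=1$ and $q=1/4$, the polar angle of $(S,G)$ on the elite is uniform on $(\pi/4,\pi/2)$. Then $\bar m=1-2/\pi$, $\bar\beta=2/\pi$ and $\E[G^2\mid\bar K]=1+2/\pi$, so the factor is
\[
\frac{\pi^2-8}{(\pi-2)^2}>1.4 .
\]
This Cauchy algorithm thus accelerates geometrically on every linear slope, and still stalls on the sphere function in large dimension.

\subsection{The exact threshold on the sphere function}\label{sec:threshold}

\subsubsection{One-step estimates}

We now let $q$ depend on $d$, with $\nu$ fixed, $L\to\infty$ and $L=o(d)$. We set $h=2L/n$. Call $\theta$ \emph{axial} if $\mu\ne0$ and $\nu\Sigma=\sigma^2ee^\top+\omega^2(I-ee^\top)$. In that case $\xi=\sigma^2/\omega^2$.

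\begin{lemma}\label{lem:large}
Fix $a_{\min}>0$. As $d\to\infty$, uniformly over axial $\theta$ with $\xi\le2$ and $a\ge a_{\min}$, the next iterate is axial with the same $e$, and
\begin{align}
1-r'/r&=h\xi\,(1+o(1)),\label{eq:r}\\
a'^2&=\frac{\nu}{2L}(a^2+L^2)(1+o(1)),\label{eq:a}\\
\ln(\xi'/\xi)&=h\,(1-\xi+o(1))-\frac{\nu L}{a^2+L^2}(1+o(1)).\label{eq:xi}
\end{align}
Moreover $\Delta\ge(1-o(1))L$.
\end{lemma}

\begin{proof}
It suffices to argue along an arbitrary sequence of such parameters. By rotational symmetry, $\beta=\av{SG}e$ and $M=\rho\,ee^\top+y(I-ee^\top)$ for scalars $\rho$ and $y$. Since $\sigma/r=2a\xi/n$, Equation \eqref{eq:update} becomes
\begin{equation}\label{eq:axial}
\frac{r'}r=1-\frac{2a\xi}{n}\frac{\av{SG}}{m},\qquad \frac{\xi'}\xi=\frac\rho y,\qquad \frac{a'}a=\frac r{r'}\,y\sqrt{\frac{\nu}{m\rho}},
\end{equation}
provided that the first expression is positive, which we verify below.

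\emph{Change of variables.} The elite event is $\{\mathcal F\ge\|Y\|^2\}$, where $\mathcal F=\frac na(SG-tS^2)-\xi G^2$. This quadratic form takes both signs. We can thus write $\lambda\mathcal F=\zeta_1^2-b\zeta_2^2$, with $\lambda,b>0$ and
\[
\zeta_1=S\cos\psi+G\sin\psi,\qquad \zeta_2=-S\sin\psi+G\cos\psi .
\]
The coefficient of $SG$ is positive, so we may take $\psi\in(0,\pi/2)$. Let $\ell=\lambda n/2$. Comparing the coefficients of $G^2$ and of $SG$ gives
\begin{equation}\label{eq:psi}
(1+b)\cos^2\psi=1+\lambda\xi,\qquad \tan\psi=\frac{\ell}{a(1+\lambda\xi)} .
\end{equation}
Put $\chi=\tan\psi/\sqrt b$ and $\delta=\sqrt{b/(1+b)}$. Both lie in $(0,1)$, the former by \eqref{eq:psi}. As $S=\cos\psi\,(\zeta_1-\chi\sqrt b\,\zeta_2)$, the conditions $S>0$ and $\zeta_1>0$ are equivalent where $\mathcal F>0$. On that region, let
\[
Z=\sqrt{\zeta_1^2-b\zeta_2^2},\qquad U=\sqrt{1+b}\,\zeta_2,\qquad V=\delta U/Z .
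\]
Then $S^2+G^2=Z^2+U^2$, $\zeta_1=Z\sqrt{1+V^2}$ and $S=\cos\psi\,(\zeta_1-\chi\delta U)$. Also $dS\,dG=dZ\,dU/\sqrt{(1+b)(1+V^2)}$. Hence, for any integrable $\varphi$,
\begin{equation}\label{eq:change}
\E[\varphi\ind_K]=\frac{\cos^\nu\psi}{\sqrt{1+\lambda\xi}}\;\widetilde\E\big[\varphi\,g(V)\ind\{Z^2\ge\lambda\|Y\|^2\}\big],\qquad
g(v)=\frac{(\sqrt{1+v^2}-\chi v)^{\nu-1}}{\sqrt{1+v^2}},
\end{equation}
where, under $\widetilde\E$, the variables $Z^2\sim\chi^2_\nu$, $U\sim\mathcal N(0,1)$ and $Y$ are independent. Let $\E_0$ denote $\widetilde\E$ conditioned on $Z^2\ge\lambda\|Y\|^2$. Then $\av\varphi=\E_0[\varphi g(V)]/\E_0[g(V)]$.

Since $\sqrt{1+v^2}-\chi v\ge1/(2\sqrt{1+v^2})$, each partial derivative of $g$ in $(v,\chi)$ is bounded by a polynomial in $|v|$, uniformly in $\chi\in[0,1]$. Thus, for some $p\ge3$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
g(v)=1+g_1v+g_2v^2+O(|v|^3+|v|^p),\\
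g_1=-(\nu-1)\chi,\qquad 2g_2-g_1^2=\nu-2-(\nu-1)\chi^2 .
\end{gathered}
\end{equation}
The odd part of $\sqrt{1+v^2}\,g(v)$ vanishes when $\chi=0$, so it equals $g_1v+O(\chi(v^2+|v|^p))$.

\emph{The level $\ell$.} First, $\ell\to\infty$. Otherwise $\ell$ is bounded along a subsequence, and by \eqref{eq:psi} the prefactor in \eqref{eq:change} is bounded below there. Taking $\varphi=1$ and restricting to $\{|U|\le1,\ \|Y\|^2\le2n,\ Z^2\ge1+4\ell\}$ then bounds $q$ from below, a contradiction. Hence $\ell_*=\ell/(1+\lambda)=(1/\ell+2/n)^{-1}\to\infty$ as well.

For fixed $j\in\mathbb R$, let $I_j(s)=e^{s/2}\int_{\sqrt s}^\infty z^{\nu+j-1}e^{-z^2/2}dz$. The ratio $I_j(s)/s^{(\nu+j)/2-1}$ tends to $1$ as $s\to\infty$, and it is bounded by a polynomial in $1/s$. Absorbing $e^{-\lambda\|Y\|^2/2}$ into the density of $Y$ gives
\[
\widetilde\E\big[Z^j\ind\{Z^2\ge\lambda\|Y\|^2\}\big]
=\frac{c_\nu\,\E\, I_j(2\ell_*\|Y\|^2/n)}{(1+\lambda)^{n/2}}
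\sim\frac{c_\nu(2\ell_*)^{(\nu+j)/2-1}}{(1+\lambda)^{n/2}},
\]
where $c_\nu$ normalizes the density of $Z$. The equivalence holds because $\|Y\|^2/n\to1$ in probability and its positive and negative moments of any fixed order stay bounded. Therefore $\E_0Z^j\sim(2\ell_*)^{j/2}$, and $\E_0g(V)\to1$ by \eqref{eq:taylor}.

Taking $\varphi=1$ in \eqref{eq:change} now gives $L=\frac n2\ln(1+\lambda)+O(\ln\ell)$. As $L=o(n)$ and $\ln\ell\le\ln n+\ln(1+\lambda)$, this forces $\lambda\to0$. We conclude that
\begin{equation}\label{eq:level}
\ell\sim\ell_*\sim L,\qquad \lambda\sim h,\qquad \tan\psi\sim L/a .
\end{equation}

\emph{Moments.} Under $\E_0$, the variable $U$ is standard Gaussian and independent of $Z$. By \eqref{eq:taylor},
\[
\E_0[g(V)]=1+\frac{\delta^2(g_2+o(1))}{2L},\qquad \E_0[U^2g(V)]=1+\frac{\delta^2(3g_2+o(1))}{2L}.
\]
Using also the expansion of the odd part, we obtain
\[
A:=\av{Z^2}\sim2L,\qquad \av{U^2}=1+\frac{\delta^2(2g_2+o(1))}{A},\qquad \av{\zeta_1U}=\delta\,(g_1+o(\chi)).
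\]
The product $m\rho$ is the determinant of the second moment matrix of $(S,G)$, hence also of $(\zeta_1,\zeta_2)$. With $\zeta_1^2=Z^2+\delta^2U^2$, we find
\begin{align*}
(1+b)\,m\rho&=\av{\zeta_1^2}\av{U^2}-\av{\zeta_1U}^2=A+\delta^2\big(1+2g_2-g_1^2+o(1)\big),\\
m/\cos^2\psi&=\av{(\zeta_1-\chi\delta U)^2}=A+\delta^2\big(1-2\chi g_1+\chi^2+o(1)\big).
\end{align*}
Dividing, and using \eqref{eq:psi} and \eqref{eq:taylor}, gives
\[
(1+\lambda\xi)\,\rho=1+\frac{\delta^2}{A}\big(\nu-2-(3\nu-2)\chi^2+o(1)\big).
\]
By \eqref{eq:psi}, both $\delta^2$ and $\delta^2\chi^2$ equal $\sin^2\psi+O(\lambda)$. Hence
\[
\ln\rho=-h\xi+o(h)-\frac\nu L\sin^2\psi\,(1+o(1)).
\]
By \eqref{eq:euler}, $ny=\nu+d-\av{Z^2+U^2}$, so $\ln y=-h(1+o(1))$. Since $\sin^2\psi\sim L^2/(a^2+L^2)$ by \eqref{eq:level}, the quantity $\ln(\rho/y)$ equals the right side of \eqref{eq:xi}.

Next, $G=S\tan\psi+\zeta_2/\cos\psi$, so that
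\[
\av{SG}-m\tan\psi=\frac{\av{(\zeta_1-\chi\delta U)U}}{\sqrt{1+b}}=O\Big(\frac{\chi\delta}{\sqrt{1+b}}\Big)=O\Big(\frac{\tan\psi}{1+b}\Big).
\]
As $m\sim2L\cos^2\psi\sim2L/(1+b)$, we get $\av{SG}/m\sim\tan\psi\sim L/a$. This proves \eqref{eq:r}, and with it the positivity needed in \eqref{eq:axial}. Equation \eqref{eq:a} follows from \eqref{eq:axial} and $m\sim2La^2/(a^2+L^2)$.

Finally, $m+\|\beta\|^2/m=\av{Z^2+U^2}-\rho\sim2L$ and $m=O(L)$. So \eqref{eq:delta} gives $\Delta\ge(1-o(1))L$.
\end{proof}

\subsubsection{Main result}

\begin{proposition}\label{prop:threshold}
Fix $\nu>0$, and let $q$ depend on $d$ in such a way that $L=\ln(1/q)$ satisfies
\[
L\to\infty,\qquad L=o(d),\qquad \frac{2L^2}{\nu d}\to\kappa\in[0,\infty].
\]
Run Algorithm~\ref{alg} on $f(x)=\|x\|^2$ from $\mu_0\ne0$ and $\Sigma_0=s_0^2I$, with $d^{-1}\le s_0/\|\mu_0\|\le d$. For $d$ large enough, $\Sigma_k\to0$ and $\mu_k$ has a limit $\mu_\infty$. Moreover, as $d\to\infty$:
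\begin{itemize}
\item[$(i)$] $\inf_k\Delta_k=(1-o(1))L$;
\item[$(ii)$] $\|\mu_\infty\|/\|\mu_0\|\to\max\{0,1-\kappa\}$;
\item[$(iii)$] if $\kappa>1$, then $\mu_\infty=0$ for $d$ large enough and, for all $k$ beyond an index depending on $d$,
\[
\frac{\|\mu_{k+1}\|}{\|\mu_k\|}=1-\frac{2L}{d}\Big(1-\frac1\kappa+o(1)\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
All $o(1)$ terms refer to $d\to\infty$ and are uniform in $k$. The initial parameter is axial, with $\xi_0=1$ and $\sqrt\nu/4\le a_0\le\sqrt\nu\,d^2$. Take $a_{\min}=\sqrt\nu/4$ in Lemma~\ref{lem:large}. By \eqref{eq:a}, the bound $a\ge a_{\min}$ is preserved. By \eqref{eq:xi}, $\xi'=\xi(1+o(1))$, and $\xi'\le\xi$ when $\xi\ge3/2$, so the bound $\xi\le2$ is preserved too. The lemma therefore applies at every iteration, which proves $(i)$.

By \eqref{eq:a}, $a_{k+1}^2\le a_k^2/4+\nu L$. Let $k_0$ be the first index with $a_k^2\le2\nu L$. This bound persists for $k\ge k_0$. For $k<k_0$ we have $a_{k+1}^2\le\frac34a_k^2$, so $k_0=O(\ln d)$. By \eqref{eq:r}, $r_k$ decreases, so $\mu_k$ converges and $\xi_kr_k\to0$. Then \eqref{eq:size} gives $\Sigma_k\to0$. For $k\ge k_0$, the fraction in \eqref{eq:xi} is $(1+o(1))\nu/L$.

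Suppose that $\kappa>1$. Since $\nu/(Lh)\to1/\kappa$, we have for $k\ge k_0$
\[
\ln(\xi_{k+1}/\xi_k)=h\,(1-1/\kappa-\xi_k+o(1)).
\]
Outside an $o(1)$ neighborhood of $1-1/\kappa$, the sequence $\xi_k$ moves towards that value, and all its steps are $O(h)=o(1)$. It thus enters such a neighborhood and stays in it. Equation \eqref{eq:r} gives $(iii)$, and hence $(ii)$ in this case.

Suppose now that $\kappa\le1$. Then $hk_0=O(\ln d/\sqrt d)$, and
\[
\sum_{k<k_0}\frac{\nu L}{a_k^2+L^2}\le\sum_{j\ge0}\frac{\nu L}{(4/3)^j\,2\nu L+L^2}=O\Big(\frac{\ln L}{L}\Big).
\]
Hence $\xi_{k_0}\to1$ and $r_{k_0}/r_0\to1$. For $k\ge k_0$ we use $h=\frac\nu L(\kappa+o(1))$ to obtain
\[
\xi_k-\xi_{k+1}=\frac\nu L\,\xi_k\,(1-\kappa+\kappa\xi_k+o(1)),\qquad
\ln\frac{r_k}{r_{k+1}}=\frac\nu L\,\xi_k\,(\kappa+o(1)).
\]
If $\kappa<1$, then $\xi_k$ decreases to $0$ by steps of size $O(1/L)$. We recognize a Riemann sum:
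\[
\ln\frac{r_{k_0}}{r_\infty}=\sum_{k\ge k_0}(\xi_k-\xi_{k+1})\Big(\frac{\kappa}{1-\kappa+\kappa\xi_k}+o(1)\Big)
\longrightarrow\int_0^1\frac{\kappa\,d\xi}{1-\kappa+\kappa\xi}=-\ln(1-\kappa).
\]
If $\kappa=1$, fix $\varepsilon\in(0,1)$. The sequence $\xi_k$ decreases until it passes below $\varepsilon$, and the same sum, stopped at that index, tends to $\ln(1/\varepsilon)$. So $\limsup r_\infty/r_0\le\varepsilon$ for every $\varepsilon$, which completes the proof of $(ii)$.
\end{proof}

\subsubsection{Discussion}

The threshold can be read from \eqref{eq:xi}. When $\xi$ is small, selection contracts each transverse variance by a relative amount $2L/d$ and the variance along the gradient by $\nu/L$, apart from a common rescaling. The proposal keeps a nondegenerate shape when the first effect is the stronger one.

Point $(i)$ limits what can be deduced from the size of the divergence decrease. For $\kappa<1$, every iteration removes all but a vanishing fraction of the divergence to the target, and the amount removed tends to infinity with $d$. The run nevertheless stops short of the minimizer.

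The threshold also has a practical reading. A sample contains on average one elite point only if its size is at least $1/q$. In the setting of Proposition~\ref{prop:threshold}, the values of $q$ for which the idealized algorithm reaches the minimizer therefore correspond to at least $\exp((1-o(1))\sqrt{\nu d/2})$ evaluations per iteration.

\section{Conclusion and perspectives}\label{sec:conclusion}

The quantile improvement guarantee for the heavy-tail ML algorithm cannot be strengthened to convergence on convex quadratics by any dimension-free choice of $\nu$ and $q$. On the sphere function, under the assumptions of Proposition~\ref{prop:threshold}, the selection strength needed is $\ln(1/q)\sim\sqrt{\nu d/2}$, and below it we have determined where the algorithm stops.

Our results are asymptotic in $d$ and do not give the smallest dimension in which the failure occurs. We have not determined the threshold for anisotropic starts, nor treated finite samples or other weighting functions. The results also leave room for other divergence-decreasing updates of Student proposals. It would be useful to know whether damping the step, or adapting $\nu$ as suggested in \cite{gce}, restores convergence with an elite fraction that does not depend on the dimension.

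\end{document}
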